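# A short proof of a corrected Gumbel limit for jump detection in high-frequency order prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the global jump test of Bibinger, Hautsch and Ristig (2026), which compares block-wise minima of prices observed with one-sided noise. Their main theorem asserts a standard Gumbel limit under the null hypothesis and consistency against jumps of size $n^{-\beta}$, $\beta<1/3$. The first assertion is false at the stated block length, which is of order $n^{-2/3}\log n$. For a Brownian motion with i.i.d. exponential noise, the asymptotic size of the test can be arbitrarily close to one. We give a short pathwise proof that the Gumbel limit holds when the blocks are longer by a logarithmic factor. Serially dependent noise, random observation times and stochastic volatility are covered. We prove consistency for all $\beta<1/3$, for the original and for the longer blocks.

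*Keywords:* Boundary model, extreme values, high-frequency data, one-sided noise, price jumps

## 1. Introduction

Ask quotes in a limit order book tend to lie above the efficient price. Bibinger, Jirak and Reiß (2016) describe this by the model
$$Y_i=X_{t_i}+\epsilon_i,\qquad \epsilon_i\ge0,\qquad 0\le i\le n,$$
with a semi-martingale log-price $(X_t)$. They estimate its integrated volatility from minima over short blocks, and Bibinger (2024) treats the spot volatility. Bibinger, Hautsch and Ristig (2026), henceforth BHR, use the largest standardized difference of adjacent minima to test for jumps. Their test is modelled on that of Lee and Mykland (2008) for prices without noise.

The main result of BHR, their Theorem 2, states a Gumbel limit under the null hypothesis and consistency under local alternatives. **We do not prove this theorem as stated, because its Gumbel limit is false.** The noise lifts a local minimum by an amount of order $n^{-1/3}$. At the block length of BHR, this is also the order of the fluctuations of the test statistic. Theorem 3 below gives a counterexample with constant volatility, equispaced observations and i.i.d. noise.

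We prove the Gumbel limit for blocks that are longer by a power of $\log n$. The statistic, its centering and the range $\beta<1/3$ of detectable jumps stay the same. We also replace the sampling assumption of BHR, which permits empty blocks, by a local one that holds in all their examples.

The proof rests on one observation: *with high probability, every short interval contains an observation with very small noise*. This compares all local minima with Brownian minima at once, path by path. It removes the need for Brownian area estimates, for moments and distributional limits of noisy minima, and for separate treatments of dependent noise and irregular sampling. The volatility estimator is controlled by the same comparison.

The reduction to differences of half-normal variables is the idea of BHR. Their tail asymptotics are due to Bibinger (2021), and we recover them from an elementary identity. For the dependence between neighbouring differences we use the Poisson approximation of Arratia, Goldstein and Gordon (1989), where BHR cite Watson (1954). Our counterexample uses the Brownian area representation of a noisy minimum from Bibinger, Jirak and Reiß (2016) and a formula of Williams (1969). No result of BHR is used.

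Section 2 presents the model, the statistics and the results, and Section 3 concludes. Section 4 contains the proofs. The corrected theorem is proved in Sections 4.1–4.4, which do not depend on the counterexample in Section 4.5.

## 2. Theory

### 2.1. Model with one-sided noise

On a filtered probability space satisfying the usual conditions, let
$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad t\in[0,1],$$
$$J=(\delta\mathbf 1_{\{|\delta|\le1\}})*(\mu-\nu)+(\delta\mathbf 1_{\{|\delta|>1\}})*\mu .$$
Here $W$ is a standard Brownian motion, $\mu$ is a Poisson random measure with compensator $\nu(ds,dz)=ds\,\lambda(dz)$, and $\delta$ is predictable. The null hypothesis is $H_0:J=0$. The observation times $t_0\le\dots\le t_n$ may be random.

**Assumption 1.** The $\epsilon_i\ge0$ have a common distribution function with $F(x)=\eta x(1+o(1))$ as $x\downarrow0$, where $\eta>0$. They are $(d_n-1)$-dependent, with $1\le d_n=o(\log n)$. The smallest number $Q_n$ of observation times in an open subinterval of $[0,1]$ of length $n^{-2/3}$ satisfies $n^{1/3}/Q_n=O_{\mathbb P}(1)$.

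The conditions on the noise are those of BHR, except that we do not need the noise to be independent of $X$. For the observation times, BHR assume only weak convergence of the empirical measure. This does not suffice: moving the observations out of one block preserves weak convergence and leaves the statistic undefined. Our condition holds for equispaced times and for their quantile transformations with a density bounded below. By a Chernoff bound, it also holds for i.i.d. or Poisson sampling with such a density.

**Assumption 2.** We have $|a_t|+|\sigma_t|\le\Gamma_t$ and $|\delta(t,z)|\le\Gamma_t\gamma(z)$, with a locally bounded process $\Gamma$ and a deterministic function $\gamma$ such that $\int(\gamma^2\wedge1)\,d\lambda<\infty$.

This covers every jump activity index $r\le2$. The next condition is used only under $H_0$.

**Assumption 3.** Almost surely, $\inf_t\sigma_t>0$ and $\sigma$ is Hölder continuous with some exponent $\alpha>0$.

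### 2.2. Statistical methods

Let $N=h_n^{-1}$ be an integer and write $h=h_n$, $K=K_n$ and $I_k=[kh,(k+1)h]$. The local minima and their differences are
$$m_k=\min\{Y_i:\ kh<t_i<(k+1)h\},\qquad D_k=m_k-m_{k-1}.$$
With $v=2(1-2/\pi)$ and a threshold $u_n\propto h^\kappa$, $0<\kappa<1/2$, the volatility estimator of BHR is
$$\hat\sigma_k^2=\frac1{vKh}\sum_{j\in\mathcal J_k}D_j^2\,\mathbf 1_{\{|D_j|\le u_n\}} .$$
The window is $\mathcal J_k=\{(k-K)\vee1,\dots,k-1\}$ for $k\ge K$, and $\mathcal J_k=\{k+1,\dots,k+K\}$ for $k<K$. Put $L_n=\log(2N-2)$, $B_n=2L_n-\log(\pi L_n)$ and
$$T_n=\max_{1\le k\le N-1}\frac{|D_k|}{\hat\sigma_k},\qquad G_n=\sqrt{2L_n/h}\;T_n-B_n ,$$
with $x/0=\infty$ for $x>0$ and $0/0=0$. Throughout we assume, for some $c_0>0$,
$$n^{-2/3}\le h=n^{-2/3+o(1)},\qquad K/\log^3n\to\infty,\qquad Kh\le n^{-c_0}.\tag{1}$$
The proof in BHR relies on their results for $K\asymp h^{-b}$, with $b$ in a subinterval of $(0,1)$. All these choices satisfy (1).

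Let $\Lambda$ be the standard Gumbel law. BHR claim that, under $H_0$,
$$n^{1/3}T_n-B_n\xrightarrow{d}\Lambda\tag{2}$$
whenever
$$h=2L_nn^{-2/3}(1+o(1)).\tag{3}$$
For $h=2L_nn^{-2/3}$, the left-hand side of (2) equals $G_n$.

### 2.3. Uniform spot volatility estimation

Under the null hypothesis we replace (3) by
$$\frac{nh^{3/2}}{d_n\log^5n}\to\infty.\tag{4}$$
The choice $h\sim n^{-2/3}\log^4n$ satisfies (4) for every $d_n=o(\log n)$.

**Proposition 2.1.** *Under $H_0$, Assumptions 1–3 and (4),*
$$\max_k\big|\hat\sigma_k/\sigma_{(k-1)h}-1\big|=o_{\mathbb P}(1/\log n).$$

The rate matters, since a relative error in $\hat\sigma_k$ enters $G_n$ multiplied by about $2L_n$.

### 2.4. Asymptotic results for the global test

**Theorem 1.** *Under $H_0$, Assumptions 1–3 and (4), we have $G_n\xrightarrow{d}\Lambda$. Hence the test that rejects when $G_n$ exceeds the $(1-\alpha_0)$-quantile of $\Lambda$ has asymptotic level $\alpha_0$.*

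For local alternatives, $a$, $\sigma$ and $\delta$ may depend on $n$, while $\Gamma$, $\gamma$ and $\lambda$ do not.

**Theorem 2.** *Under Assumptions 1 and 2, for all $\beta<1/3$ and $A>0$,*
$$\mathbb P\Big(\sup_{0<t<1}|\Delta X_t|\ge n^{-\beta},\ T_n\le A\sqrt{h\log n}\Big)\to0 .$$
*In particular, suppose that $\liminf_n n^\beta\sup_{0<t<1}|\Delta X_t|>0$ almost surely for some $\beta<1/3$. Then $G_n\to\infty$ in probability. Under (3), also $n^{1/3}T_n-B_n\to\infty$ in probability.*

Theorem 2 does not need (4), so the consistency claim of BHR holds at their own block length. The next result shows that their Gumbel limit does not.

**Theorem 3.** *Let $X=W$ and $t_i=i/n$, and let the $\epsilon_i$ be i.i.d. exponential with rate $\eta$, independent of $W$. Assume (3), and that $K\ge n^b$ for some $b>0$. There is an absolute constant $\eta_0>0$ such that, for all $\eta\le\eta_0$ and $x\in\mathbb R$,*
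$$\limsup_{n\to\infty}\mathbb P(G_n\le x)\le\exp\big(-e^{-x+1/(100\eta)}\big).$$

Take for $N$ the largest integer with $2N\log(2N-2)\le n^{2/3}$. Then (3) holds and $n^{1/3}T_n-B_n\ge G_n$, so Theorem 3 refutes (2). The asymptotic size of the test tends to one as $\eta\downarrow0$.

**Remark 1.** The argument of BHR passes from the weak convergence of a fixed number of differences $D_k$ to the maximum of all $N-1$ of them. It also uses uniform consistency of $\hat\sigma_k$ without a rate. Lemma 2 and Proposition 2.1 supply the estimates that these two steps require.

## 3. Conclusion

The Gumbel test based on local minima is valid for blocks of length $n^{-2/3}\log^4n$, and it then detects jumps of size $n^{-\beta}$ for every $\beta<1/3$. Some change to the original statement is necessary, but we do not claim that the power of the logarithm in (4) is optimal. For i.i.d. noise, the range between $n^{-2/3}\log n$ and $n^{-2/3}\log^{10/3}n$ remains open. The counterexample is asymptotic and says nothing about the simulations or the bootstrap in BHR.

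## 4. Proofs

All $O_{\mathbb P}$ and $o_{\mathbb P}$ terms are uniform in the block indices. We write $\bar\Phi$ for the standard normal tail function, and $c,C$ for positive constants that may change from line to line. Note that $L_n\asymp\log n$.

### 4.1. Three lemmas on local minima

Let $e_n(\ell)=\sup_I\min_{t_i\in I}\epsilon_i$, where $I$ ranges over the open subintervals of $[0,1]$ of length $\ell$.

**Lemma 1.** *Under Assumption 1, for deterministic $\ell=\ell_n\in[n^{-2/3},1]$,*
$$e_n(\ell)=O_{\mathbb P}\big(d_n\log n/(n\ell)\big).$$

*Proof.* On $\{Q_n\ge cn^{1/3}\}$, each $I$ contains a run of $\lceil cn\ell/2\rceil$ consecutive indices. There are at most $n+1$ such runs, and each contains at least $cn\ell/(2d_n)$ independent noise variables. Hence
$$\mathbb P\big(e_n(\ell)>x,\ Q_n\ge cn^{1/3}\big)\le(n+1)\exp\big(-cn\ell F(x)/(2d_n)\big).$$
Take $x=Cd_n\log n/(n\ell)$, which tends to zero. The bound vanishes as $n\to\infty$ if $C$ is large. Finally let $c\downarrow0$. ∎

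Define $s_k=\sigma_{(k-1)h}$ and
$$Z_k=h^{-1/2}\Big(\min_{I_k}W-\min_{I_{k-1}}W\Big).$$

**Lemma 2.** *Under the assumptions of Theorem 1, $D_k/(s_k\sqrt h)=Z_k+o_{\mathbb P}(1/\log n)$.*

*Proof.* A continuous local martingale $M$ with $M_0=0$ satisfies
$$\mathbb P\Big(\sup_{s\le t}|M_s|\ge x,\ \langle M\rangle_t\le y\Big)\le2e^{-x^2/(2y)}\tag{5}$$
(Revuz and Yor, 1999, Chapter IV). So if at most $n$ such martingales have brackets that are uniformly $O_{\mathbb P}(y_n)$, their suprema are uniformly $O_{\mathbb P}(\sqrt{y_n\log n})$.

Let $\ell=(d_n/n)^{2/3}\log^{1/3}n$, so that $n^{-2/3}\le\ell\le h$ for large $n$. Applying (5) to $\int\sigma\,dW$ on the intervals $[j\ell,(j+2)\ell]$ gives
$$\omega:=\sup_{|t-s|\le\ell}|X_t-X_s|=O_{\mathbb P}\big(\sqrt{\ell\log n}\big).$$
A minimizer of $X$ on $I_k$ lies in a subinterval of $I_k$ of length $\ell$. The interior of this subinterval contains an observation with noise at most $e_n(\ell)$. Since the noise is non-negative, Lemma 1 and (4) yield
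$$0\le m_k-\min_{I_k}X\le\omega+e_n(\ell)=O_{\mathbb P}\big((d_n\log^2n/n)^{1/3}\big)=o_{\mathbb P}\big(\sqrt h/\log n\big).$$

Next apply (5) to $\int_{(k-1)h}^{\cdot}(\sigma_s-s_k)\,dW_s$ on $I_{k-1}\cup I_k$, whose bracket is $O_{\mathbb P}(h^{1+2\alpha})$. The drift contributes $O_{\mathbb P}(h)$, so
$$\min_{I_k}X-\min_{I_{k-1}}X=s_k\sqrt h\,Z_k+O_{\mathbb P}\big(h+h^{1/2+\alpha}\sqrt{\log n}\big).$$
The claim follows because $\inf_t\sigma_t>0$. ∎

**Lemma 3.** *We have $\sqrt{2L_n}\max_k|Z_k|-B_n\xrightarrow{d}\Lambda$.*

*Proof.* By scaling, take blocks of length one. Then $Z_k=A_k'-A_k$, with
$$A_k'=W_k-\min_{[k-1,k]}W,\qquad A_k=W_k-\min_{[k,k+1]}W.$$
By time reversal and the reflection principle, $(A_k',A_k)$ has the law of $(|U|,|V|)$ for independent standard normal $U,V$. In particular $\mathbb E Z_k^2=v$. Now
$$\big||U|-|V|\big|=|U-V|\wedge|U+V|,$$
and $U-V$, $U+V$ are independent $\mathcal N(0,2)$ variables. For $z=(B_n+x)/\sqrt{2L_n}$ we have $z^2/2=L_n-\log(\pi L_n)+x+o(1)$. Therefore
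$$\mathbb P(|Z_k|>z)=4\bar\Phi(z/\sqrt2)^2\sim\frac4{\pi z^2}e^{-z^2/2}\sim\frac{e^{-x}}N.\tag{6}$$

We next bound the probability of two adjacent exceedances. Let $\tau=1$ if $A_1'>z$. Otherwise let $\tau$ be the first $t\ge1$ with $W_t=W_1-z$. Then $\mathbb P(\tau\le2)\le4\bar\Phi(z)$.

If $|Z_1|>z$, then $A_1'>z$ or $A_1>z$, so $\tau$ is no later than the minimizer of $W$ on $[1,2]$. If also $|Z_2|>z$, then $W$ oscillates by more than $z$ on $[\tau,\tau+2]$. The strong Markov property and (5) give
$$\mathbb P(|Z_1|>z,\ |Z_2|>z)\le4\bar\Phi(z)\cdot2e^{-z^2/16}=o(1/N).\tag{7}$$

Each event $E_k=\{|Z_k|>z\}$ is independent of the family $(E_j)_{|j-k|>1}$. For such events, Theorem 1 of Arratia, Goldstein and Gordon (1989) states that
$$\Big|\mathbb P\Big(\bigcap_kE_k^c\Big)-e^{-\sum_k\mathbb P(E_k)}\Big|\le\sum_{|j-k|\le1}\mathbb P(E_j)\mathbb P(E_k)+\sum_{|j-k|=1}\mathbb P(E_j\cap E_k).$$
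By (6), (7) and stationarity, the right-hand side vanishes and $\sum_k\mathbb P(E_k)\to e^{-x}$. ∎

### 4.2. Proof of Proposition 2.1

Lemma 3 gives $\max_j|Z_j|=O_{\mathbb P}(\sqrt{\log n})$. By Lemma 2, $\max_j|D_j|=O_{\mathbb P}(\sqrt{h\log n})=o_{\mathbb P}(u_n)$. Hence, with probability tending to one, no term is truncated.

For $j\in\mathcal J_k$ we have $s_j/s_k=1+O_{\mathbb P}((Kh)^\alpha)$, so
$$D_j/(s_k\sqrt h)=Z_j+o_{\mathbb P}(1/\log n).$$
The triangle inequality for the Euclidean norm yields
$$\frac{\hat\sigma_k}{s_k}=\Big(\frac1{vK}\sum_{j\in\mathcal J_k}Z_j^2\Big)^{1/2}+o_{\mathbb P}(1/\log n).$$

By Bernstein's inequality, a sum of at most $K$ i.i.d. centered variables with a finite exponential moment exceeds $Kx$ in modulus with probability at most $2e^{-cKx^2}$, for $0<x\le1$. Apply this to $Z_j^2-v$, separately for even and odd $j$, and take a union bound over $k$. Since $\mathcal J_k$ has $K$ or $K-1$ elements,
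$$\frac1{vK}\sum_{j\in\mathcal J_k}Z_j^2=1+O_{\mathbb P}\big(\sqrt{\log n/K}\big)=1+o_{\mathbb P}(1/\log n).\qquad∎$$

### 4.3. Limit distribution under the null hypothesis

By Lemma 2 and Proposition 2.1,
$$\frac{T_n}{\sqrt h}=\Big(\max_k|Z_k|+o_{\mathbb P}(1/\log n)\Big)\big(1+o_{\mathbb P}(1/\log n)\big)=\max_k|Z_k|+o_{\mathbb P}(L_n^{-1/2}).$$
Lemma 3 now gives Theorem 1. ∎

### 4.4. Consistency of the test

Stop $X$ along a localizing sequence for $\Gamma$, and discard the points of $\mu$ with $\gamma(z)>C$. This changes $X$ only on an event whose probability can be made arbitrarily small, uniformly in $n$. We may thus assume that $X$ has bounded drift and a martingale part with $d\langle M\rangle_t\le C\,dt$. We keep $X$ constant after time 1.

Fix $\beta<\beta_1<\beta_0<1/3$, and put $R=n^{-\beta_1}$ and $r=n^{-\beta_0}$. By Doob's inequality, every stopping time $\tau\le1$ satisfies
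$$\mathbb P\Big(\sup_{s\le2h}|X_{\tau+s}-X_\tau|>r/2\,\Big|\,\mathcal F_\tau\Big)\le p:=Ch/r^2.\tag{8}$$
By (1), $p$ tends to zero at a polynomial rate.

Call a block *quiet* if $X$ oscillates by at most $r$ on it, and *active* otherwise. Let $S(t)$ be the last right endpoint of a quiet block up to time $t$, or $0$ if there is none. Define the stopping time
$$\tau=\inf\{t:|X_t-X_{S(t)}|>R\}\wedge1 .$$
With probability tending to one, the following statements hold.

1. For every $\ell$, any $\ell$ consecutive blocks include at most $2p\ell+2\log n$ active ones.
2. The blocks $I_0,I_{N-2},I_{N-1}$ are quiet, and $\sup_{s\le2h}|X_{\tau+s}-X_\tau|\le r/2$.
3. On every quiet block, $|m_k-X_t|\le2r$ for all $t\in I_k$.

For statement 1, the number $\Sigma$ of active blocks among $\ell$ given consecutive ones satisfies $\mathbb Ee^\Sigma\le e^{2p\ell}$ by (8). Apply Markov's inequality and a union bound over at most $N^2=o(n^2)$ choices. Statement 2 follows from (8). Statement 3 follows from $e_n(h)=o_{\mathbb P}(r)$, which holds by Lemma 1.

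Suppose that statements 1–3 hold, that $n$ is large, and that $|\Delta X_t|\ge n^{-\beta}>2R$ for some $t\in(0,1)$.

*Some difference is large.* The jump makes its block active. Hence $t\le1-2h$, and $S$ is continuous at $t$. It follows that $h\le\tau\le t$, and right-continuity gives $|X_\tau-X_{S(\tau)}|\ge R$.

Let $I_j$ be the quiet block ending at $S(\tau)$, and let $k=\lfloor\tau/h\rfloor+1$. The block $I_k\subset[\tau,\tau+2h]$ is quiet, so statements 2 and 3 give $|m_k-m_j|\ge R-5r$. The blocks with indices $j+1,\dots,k-2$ are all active, so $k-j\le3\log n+2$ by statement 1. Therefore
$$D^*:=\max_i|D_i|\ge\frac{R-5r}{3\log n+2},$$
and $r/D^*$ tends to zero at a polynomial rate.

*The volatility estimate cannot mask it.* Choose $k^*$ with $|D_{k^*}|=D^*$. If $I_{i-1}$ and $I_i$ are both quiet, then $|D_i|\le4r$. By statement 1, at most $8pK+4\log n$ indices $i\in\mathcal J_{k^*}$ are not of this kind. Thus
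$$\frac h{T_n^2}\le\frac{h\hat\sigma_{k^*}^2}{(D^*)^2}\le\frac1v\Big(\frac{16r^2}{(D^*)^2}+8p+\frac{4\log n}K\Big)=o(1/\log n).$$
This is the first assertion of Theorem 2. The others follow by applying it with a slightly larger $\beta$, since $B_n=O(\log n)$. ∎

### 4.5. Failure of the Gumbel limit for the original blocks

In this subsection, constants do not depend on $\eta$ or $x$. The meaning of "large $n$" and the $O_{\mathbb P}$ terms may depend on both.

Let $B$ be a standard Brownian motion and $\mathcal E$ an independent standard exponential variable. Define $M_H$ by $\int_0^H(M_H-B_s)_+\,ds=\mathcal E$, so that
$$\mathbb P(M_H>y\mid B)=\exp\Big(-\int_0^H(y-B_s)_+\,ds\Big).\tag{9}$$
For $H\ge1$,
$$\min_{[0,H]}B\le M_H\le M_1\le\max_{[0,1]}B+\mathcal E.\tag{10}$$
The first lemma will show that the volatility estimator cannot compensate for the noise. The second shows that the noise inflates the tail.

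**Lemma 4.** *For $H\ge2$, $\operatorname{Var}(M_H)\le(1-2/\pi)H+C$.*

*Proof.* We use the formula of Williams (1969); see Karatzas and Shreve (1991, Section 6.3). Let $\rho$ be the right-continuous inverse of the time that $B$ spends below zero. There are independent Brownian motions $B',B''$ such that
$$-B_{\rho(t)}=\ell_t-B'_t=:R_t,\qquad\rho(t)=t+\mathsf T_{\ell_t},$$
where $\ell_t=\max_{[0,t]}B'$ and $\mathsf T_y=\inf\{t:B''_t>y\}$. The process $R$ is a reflecting Brownian motion.

Define $S$ by $\int_0^SR_t\,dt=\mathcal E$, and let $\zeta=\ell_S$. The Markov property gives $\mathbb P(S>j)\le q^j$ for integers $j$, where
$$q=\sup_y\mathbb E\exp\Big(-\Big|y+\int_0^1B_s\,ds\Big|\Big)<1.$$
Hence $\mathbb ES<\infty$, and $\mathbb E\zeta^2\le4\,\mathbb ES$ by Doob's inequality.

Almost surely, $\int_0^t(B_s)_-\,ds$ reaches $\mathcal E$ at time $\rho(S)=S+\mathsf T_\zeta$. For $y\ge0$, apply the strong Markov property at the hitting time of $-y$. First-passage times add, so
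$$\mathbb P(M_H<-y)=\mathbb P(S+\mathsf T_{y+\zeta}<H)=\mathbb P(V>y),\qquad V=\sqrt{(H-S)_+}\,|U|-\zeta,$$
where $U$ is standard normal and independent of $(S,\zeta)$.

Thus $(M_H)_-$ has the law of $V_+$. Taking the positive part does not increase a variance. Conditioning on $(S,\zeta)$ and using $|\sqrt{(H-S)_+}-\sqrt H|\le\sqrt S$, we get
$$\operatorname{Var}\big((M_H)_-\big)\le\operatorname{Var}(V)\le(1-2/\pi)H+\mathbb E(\sqrt S+\zeta)^2 .$$

The same representation gives, for $y\ge0$ and $H\ge1$,
$$\mathbb P(M_H>-y)\le\mathbb P(S>H/2)+C(y+\mathbb E\zeta)/\sqrt H\le C(1+y)/\sqrt H.$$
Now split the integral in (9) at time 1, and replace $y$ by $0$ in the second part. For $y\ge0$ and $H\ge2$ this yields
$$\mathbb P(M_H>y)\le CH^{-1/2}\,\mathbb E\big[(1+|B_1|)\mathbf 1_{\{M_1>y\}}\big].$$
Integrating over $y$ gives $\mathbb E(M_H)_+\le CH^{-1/2}$. By (10), $\mathbb E(M_H)_+^2\le C$ and $\mathbb E(M_H)_-\le\sqrt H$. The claim follows from
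$$\operatorname{Var}(M_H)=\operatorname{Var}\big((M_H)_-\big)+\operatorname{Var}\big((M_H)_+\big)+2\,\mathbb E(M_H)_+\,\mathbb E(M_H)_-.\qquad∎$$

**Lemma 5.** *Let $M_H'$ be an independent copy of $M_H$, and fix $C_0>0$. There are constants $C,\theta_0$, depending only on $C_0$, with the following property. If $H\to\infty$ and $z/\sqrt H\to\theta\ge\theta_0$, then eventually*
$$\mathbb P\big(M_H'-M_H>z\sqrt H+C_0\theta\big)\ge z^{-2}e^{-z^2/2}\exp\big(\theta^3/72-C\theta^2\big).$$

*Proof.* Let $s=\theta/6$. By reflection, the event $\{\min_{[0,s]}B>-1,\ B_s>s^2+1\}$ has probability
$$\bar\Phi\big((s^2+1)/\sqrt s\big)-\bar\Phi\big((s^2+3)/\sqrt s\big),$$
which is at least $e^{-s^3}$ for large $s$. Independently, $B$ stays above $B_s-1$ on $[s,H]$ with probability at least $H^{-1/2}/2$. If both events occur, then $\int_0^H(s^2-B_t)_+\,dt\le s^3+s$. By (9), for large $s$,
$$\mathbb P(M_H'>s^2)\ge H^{-1/2}e^{-3s^3}.$$

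Next let $y=z\sqrt H+C_0\theta-s^2$. We have
$$\frac{y^2}{2(H-1)}=\frac{z^2}2-\theta s^2+\Big(C_0+\frac12\Big)\theta^2+o(1).$$
The strong Markov property at the hitting time of $-y$ gives
$$\mathbb P(M_H<-y)\ge2\bar\Phi\big(y/\sqrt{H-1}\big)\,\mathbb P(M_1<0)\ge z^{-1}e^{-z^2/2+\theta s^2-C\theta^2}.$$
Multiply the two bounds, and use $H^{-1/2}\sim\theta/z$ and $\theta s^2-3s^3=\theta^3/72$. ∎

*Proof of Theorem 3.* Put $H=(\eta n)^{2/3}h$ and $z=(B_n+x)/\sqrt{2L_n}$. By (3), $z/\sqrt H\to\theta:=\eta^{-1/3}$.

*Step 1: passage to continuous time.* Define
$$\psi_k(y)=\eta\sum_{kh<i/n<(k+1)h}(y-W_{i/n})_+,\qquad\phi_k(y)=\eta n\int_{I_k}(y-W_t)_+\,dt .$$
Since $\mathbb P(m_k>y\mid W)=e^{-\psi_k(y)}$, the variables $\mathcal E_k=\psi_k(m_k)$ are i.i.d. standard exponential and independent of $W$. Let $\tilde m_k=\phi_k^{-1}(\mathcal E_k)$.

Write the number of terms in $\psi_k$ as $c_knh$, so that $c_k=1+O(1/(nh))$. Let $\omega=O_{\mathbb P}(\sqrt{\log n/n})$ be the modulus of continuity of $W$ at distance $3/n$. Dividing $I_k$ into $c_knh$ equal parts shows that
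$$c_k\phi_k(y-\omega)\le\psi_k(y)\le c_k\phi_k(y+\omega).$$
The function $\phi_k^{-1}$ is increasing and concave, and starts at $\min_{I_k}W$. Also $\tilde m_k-\min_{I_k}W=O_{\mathbb P}(\sqrt{h\log n})$, since it is at most the oscillation of $W$ on $I_k$ plus $\mathcal E_k/(\eta nh)$. Hence
$$|m_k-\tilde m_k|\le\omega+|c_k^{-1}-1|\Big(\tilde m_k-\min_{I_k}W\Big)=O_{\mathbb P}\big(\sqrt{\log n/n}\big).$$

Set $\tilde D_k=(\eta n)^{1/3}(\tilde m_k-\tilde m_{k-1})$. Then
$$(\eta n)^{1/3}D_k=\tilde D_k+O_{\mathbb P}(n^{-1/7}).\tag{11}$$
By scaling and time reversal at $kh$, each $\tilde D_k$ has the law of $M_H'-M_H$. Those with odd indices are i.i.d., and so are those with even indices.

*Step 2: the volatility estimator.* Lemma 4 gives $\mathbb E\tilde D_j^2\le vH+C$, and (10) gives $\|\tilde D_j^2\|_q\le C_qH$ for every $q\ge2$. By the Marcinkiewicz–Zygmund inequality, a sum of at most $K$ i.i.d. centered variables has $L^q$-norm at most $C_q\sqrt K$ times that of one summand. Splitting by parity, we obtain
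$$\mathbb P\Big(\max_k\frac1K\sum_{j\in\mathcal J_k}\tilde D_j^2>vH+C+1\Big)\le C_qNH^qK^{-q/2},$$
which tends to zero for large $q$. Truncation only decreases $\hat\sigma_k$. By (11), there is therefore an absolute constant $C_1$ such that $\max_k\hat\sigma_k\le1+C_1/H$ with probability tending to one.

*Step 3: the maximum.* If $G_n\le x$, then $|D_k|\le z\sqrt h\,\hat\sigma_k$ for all $k$. Let $\theta\ge1$ and $C_0=C_1+1$. By Steps 1 and 2, outside an event of vanishing probability this implies
$$\tilde D_k\le z\sqrt H+C_0\theta\quad\text{for all }k.$$
Apply Lemma 5 to the $\lfloor N/2\rfloor$ independent variables with odd index. Since $Nz^{-2}e^{-z^2/2}\to\pi e^{-x}/4$ by (6),
$$\limsup_n\mathbb P(G_n\le x)\le\exp\Big(-\frac\pi8\,e^{-x}e^{\theta^3/72-C\theta^2}\Big).$$
For large $\theta$ we have $(\pi/8)e^{\theta^3/72-C\theta^2}\ge e^{\theta^3/100}$. As $\theta^3=1/\eta$, the proof is complete. ∎

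## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* 17, 9–25.

Bibinger, M. (2021). Gumbel convergence of the maximum of convoluted half-normally distributed random variables. arXiv:2103.14525.

Bibinger, M. (2024). Inference on the intraday spot volatility from high-frequency order prices with irregular microstructure noise. *Journal of Applied Probability* 61, 858–885.

Bibinger, M., Hautsch, N. and Ristig, A. (2026). Jump detection in high-frequency order prices. *Journal of Econometrics* 253, 106133. Statements are taken from the revised manuscript arXiv:2403.00819, which allows serially dependent noise.

Bibinger, M., Jirak, M. and Reiß, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. *Annals of Applied Probability* 26, 2754–2790.

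Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Lee, S. S. and Mykland, P. A. (2008). Jumps in financial markets: a new nonparametric test and jump dynamics. *Review of Financial Studies* 21, 2535–2563.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Watson, G. S. (1954). Extreme values in samples from $m$-dependent stationary stochastic processes. *Annals of Mathematical Statistics* 25, 798–800.

Williams, D. (1969). Markov properties of Brownian local time. *Bulletin of the American Mathematical Society* 75, 1035–1036.
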